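\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\skw}{Skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\qf}{qf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\orth}{\mathcal{O}}
\newcommand{\tp}{^{\top}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}
\newtheorem*{remarks}{Remarks and contributions}

\title[Isospectral flows on trees and graphs of bounded treewidth]{Isospectral flows on trees and on graphs of bounded treewidth}
\author{Claude}
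\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kac--van Moerbeke and Toda flows find the eigenvalues of a tridiagonal matrix without leaving the tridiagonal pattern. We construct such flows for every tree. For zero-diagonal matrices supported on a tree we give a rational isospectral o.d.e., defined off an algebraic hypersurface, all of whose solutions converge to matrices supported on a maximum matching. The surviving entries keep their signs and are sorted as a heap, in an order that we determine from the initial condition. For matrices with arbitrary diagonal we give a rational Lax equation on each pattern in a class that contains all trees and all bands, and prove that it diagonalizes almost every matrix of the pattern. It follows that every graph with $n$ vertices and treewidth $w$ lies in a graph with fewer than $(w+1)n$ edges on whose matrices there is a real analytic isospectral flow that diagonalizes almost every symmetric matrix supported on the original graph. By comparison, the staircase patterns preserved by the Toda flow can need on the order of $n^2$ edges to contain a tree.
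\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{s:intro}

An eigenvalue problem can be handed to a differential equation: the matrix moves along an isospectral flow, and the eigenvalues are read off the limit. The Toda flow \cite{Moser,Symes,DNT} and Brockett's double bracket flow \cite{Brockett} are the standard examples. Sutter, Chatterjee, Ramponi and Lygeros \cite{SCRL} studied from this point of view the equation of Kac and van Moerbeke \cite{KvM},
\begin{equation}\label{e:kvm}
\dot a_v=a_v(a_{v-1}^2-a_{v+1}^2),\qquad 2\le v\le n,\qquad a_1=a_{n+1}=0,
\end{equation}
for the entries $a_v=H_{v-1,v}$ of a zero-diagonal Jacobi matrix $H$. They showed that a solution with nonzero entries converges to a block-diagonal matrix whose $2\times2$ blocks are sorted by magnitude and inherit their signs from the initial condition.

Equation \eqref{e:kvm} has only $n-1$ state variables because it preserves the sparsity pattern of $H$, which is a path. We ask which other patterns carry a flow of this kind. The classical examples are the \emph{staircase} patterns: their vertices can be ordered so that the vertices from one end of any edge to the other form a clique. The Toda flow and the QR algorithm preserve these and essentially no other patterns \cite{AG,ADH}. Ayzenberg and Sorokin \cite{AS} proved that there is a topological reason, since only staircase patterns admit a diagonalizing flow of Morse--Smale type. Driessel and Gerisch \cite{DG} defined isospectral flows that preserve an arbitrary pattern, but left it as a conjecture that their stable equilibria are diagonal. The restriction to staircases is expensive. A staircase pattern that contains a star has about $n^2/4$ edges or more.

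We show that the restriction disappears for trees if one gives up a null set of initial conditions. For a general graph, the number of state variables can then be bounded in terms of treewidth in place of bandwidth.

We need some notation. We write $\sym(n)$, $\skw(n)$ and $\orth(n)$ for the real symmetric, skew-symmetric and orthogonal $n\times n$ matrices, $[A,B]=AB-BA$, and $H[B]$ for the principal submatrix of $H$ on an index set $B$. For a graph $G$ on $\{1,\dots,n\}$, let $\sym(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and let $\sym_0(G)$ be its subspace of zero-diagonal matrices. A map is \emph{rational on} a set if it is a polynomial map divided by a polynomial that has no zero on that set. ``Almost every'' refers to Lebesgue measure on the linear space named.

Throughout, $T$ is a tree on $\{1,\dots,n\}$, $n\ge2$, rooted at $1$ and numbered so that parents precede children. The set $T_v$ consists of $v$ and its descendants, and $T_v'=T_v\setminus\{v\}$. For all patterns below, $H[T_v']$ is the direct sum of the matrices $H[T_c]$ over the children $c$ of $v$.

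Consider first the zero-diagonal case. Call a vertex \emph{loose} if none of its children is loose, and \emph{tight} otherwise. Thus leaves are loose. For each tight vertex $v$ fix a loose child $\hat v$. The edges $\{v,\hat v\}$ form a matching $M$, which is maximum because every edge has a tight end. Let $\nu_v$ be the number of tight vertices in $T_v$, and let $\nu=\nu_1$.

For $H\in\sym_0(T)$, let $a_v$ be the entry that joins $v$ to its parent, and let $\rho_v$ be the spectral measure of $H[T_v]^2$ at the coordinate vector $e_v$. Let $\Omega_0$ be the set of $H\in\sym_0(T)$ such that no $a_v$ vanishes and, for distinct siblings $c$ and $c'$, the matrices $H[T_c]$ and $H[T_{c'}]$ have no common nonzero eigenvalue. We shall see that $\Omega_0$ is the complement of an algebraic hypersurface, and that each $H\in\Omega_0$ has exactly $\nu$ positive eigenvalues, all simple. Denote their squares by $s_1<\dots<s_\nu$, set $s_0=0$, and put
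\[
\mu_j=(H^{2j})_{11},\qquad \omega_v=a_v^2\,\rho_v(\{0\}),\qquad
\kappa=\Bigl(\sum_{i=1}^{\nu}s_i\Bigr)^{-1}\Bigl(\sum_{0\le i<j\le\nu}(s_j-s_i)^{-2}\Bigr)^{-1}.
\]
The \emph{word} of $H$ at $v$ is obtained by listing the positive eigenvalues of $H[T'_v]$ in increasing order and replacing each by the child $c$ for which it is an eigenvalue of $H[T_c]$.

\begin{theorem}\label{t:tree}
For every rooted tree $T$ the following hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item There is exactly one vector field on $\Omega_0$ whose solutions satisfy
\begin{equation}\label{e:treeflow}
\dot\mu_j=2(\mu_1\mu_j-\mu_{j+1}),\qquad
\frac{\dd}{\dd t}\log\frac{\omega_c}{\omega_{\hat v}}=-\kappa
\end{equation}
for all $j\ge1$, all tight $v$ and all loose children $c\ne\hat v$ of $v$. It is rational on $\Omega_0$ and isospectral. For a path rooted at one end it is \eqref{e:kvm}.
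\item For every $H_0\in\Omega_0$ the solution $H(t)$ exists for all real $t$. Its words and the signs of its entries are constant.
\item As $t\to\infty$, $H(t)$ converges exponentially to a matrix supported on the maximum matching $M$.
\item The limit is determined as follows. The root receives the positive eigenvalues of $H_0$. A tight vertex $v$ keeps the smallest number $\lambda(v)$ that it receives, and a loose vertex keeps none. Each vertex passes the remaining numbers, in increasing order, to the children named by the word of $H_0$ at that vertex. Then
\[
\lim_{t\to\infty}a_{\hat v}(t)=\sgn\bigl(a_{\hat v}(0)\bigr)\,\lambda(v)\qquad\text{for every tight }v.
\]
\end{enumerate}
\end{theorem}

Our second result allows an arbitrary diagonal and patterns with cycles. Fix $1\le k<n$, and suppose that $v+1$ is the only child of $v$ for each $v<k$. We give every vertex $v>k$ a set $S_v$ of $k$ proper ancestors, called its \emph{front}. The children of $k$ have the front $\{1,\dots,k\}$. For each non-leaf $v>k$ we choose any $\pi(v)\in S_v$, and give all children of $v$ the front $(S_v\setminus\{\pi(v)\})\cup\{v\}$. Let $G$ be the graph in which $\{1,\dots,k\}$ is a clique and each $v>k$ is joined to the vertices of $S_v$. We call $G$ a \emph{frontal graph of width $k$}. The frontal graphs of width $1$ are the trees. If $T$ is a path and $\pi(v)=v-k$, then $G$ is the band of width $k$.

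Let $\Omega$ be the set of $H\in\sym(G)$ such that $H_{\pi(v),v}\ne0$ for all non-leaves $v>k$, and $H[T_c]$ and $H[T_{c'}]$ have no common eigenvalue for distinct siblings $c,c'$. This is the complement of the zero set of a nonzero polynomial. For $H\in\Omega$ we define the words as before, but using all eigenvalues, with multiplicity.

\begin{theorem}\label{t:frontal}
Let $G$ be a frontal graph of width $k$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item For each $H\in\Omega$ there is exactly one $K(H)\in\skw(n)$ such that
\[
K(H)_{vw}=H_{vw}\quad(v\le k,\ v<w)\qquad\text{and}\qquad [H,K(H)]\in\sym(G).
\]
The map $K$ is rational on $\Omega$, and
\begin{equation}\label{e:lax}
\dot H=[H,K(H)],\qquad H(0)=H_0\in\Omega,
\end{equation}
is an isospectral o.d.e.\ in $\sym(G)$.
\end{enumerate}
For almost every $H_0\in\sym(G)$ the following hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii,start=2]
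\item The solution of \eqref{e:lax} exists in $\Omega$ for all $t\ge0$.
\item There is a diagonal matrix $H_\infty$ with $H(t)-H_\infty=O(e^{-\gamma t})$, where $\gamma>0$ is the smallest gap between the eigenvalues of $H_0$.
\item The limit is determined as follows. The root receives the eigenvalues of $H_0$. Each vertex $v$ keeps the smallest number that it receives as $(H_\infty)_{vv}$. It passes the others, in increasing order, to the children named by the word of $H_0$ at $v$.
\end{enumerate}
\end{theorem}

Every graph lies in a frontal graph whose width exceeds its treewidth by at most one, and the poles of our equations can be removed by a change of time. This leads to the following consequence.

\begin{corollary}\label{c:treewidth}
Let $F$ be a graph with $n$ vertices and treewidth $w\ge1$. There is a graph $G\supseteq F$ on the same vertices, with fewer than $(w+1)n$ edges, that has the following properties.
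\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item There is a real analytic isospectral vector field on all of $\sym(G)$ whose solution converges to a diagonal matrix for almost every initial condition in $\sym(F)$.
\item Any two matrices in $\sym(G)$ with the same characteristic polynomial are joined by an isospectral path in $\sym(G)$.
\end{enumerate}
If $F$ is a tree or any other frontal graph, one may take $G=F$ and a polynomial vector field.

For a tree $T$, there is also a polynomial isospectral vector field on $\sym_0(T)$ that takes every matrix in $\Omega_0$ to a limit supported on $M$. Every matrix in $\sym_0(T)$ is joined to one supported on $M$ by an isospectral path in $\sym_0(T)$.
\end{corollary}

\begin{remarks}\mbox{}
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item On a path, Theorem \ref{t:tree} is the sorting theorem of \cite{SCRL}. The cases of even and odd $n$ there correspond to a tight and a loose root. On a tree the flow builds a heap: the values $\lambda(v)$ increase from ancestors to descendants. For given $s_1<\dots<s_\nu$ there are exactly $2^\nu\nu!/\prod_{v\text{ tight}}\nu_v$ possible limits, as one sees by counting the signs and words in Lemma \ref{l:cells}.
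\item To our knowledge, convergence has not previously been proved for a pattern-preserving isospectral flow on general trees. There is no conflict with \cite{AS}, because we make no claim about the dynamics on the exceptional null set. Our flows differ from those of \cite{DG}, and we do not address the conjecture made there.
\item The partial fraction recursion in \S\ref{s:tree} is a zero-diagonal form of the one used by Duarte \cite{Duarte} for inverse eigenvalue problems on trees, and the evolution of the measure at the root is Moser's \cite{Moser}. For stars, the isospectral sets were described by Ayzenberg and Buchstaber \cite{AB}. What is added here is that the recursion lifts Moser's evolution to a complete rational flow, together with the asymptotics of that flow.
\item For Theorem \ref{t:frontal} we follow a dense Toda trajectory in a moving orthonormal basis that keeps it sparse. The equation is singular on a hypersurface of $\sym(G)$. The main observation is that this hypersurface corresponds to a set of codimension at least two in $\sym(n)$, which almost every trajectory misses. The convergence proof uses Wilkinson's factorization argument for the QR algorithm \cite{Wilkinson}. Related triangular coordinates for the Toda flow appear in \cite{MT}.
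\item The bound $(w+1)n$ concerns the number of off-diagonal state variables. The matrix $K(H)$ is in general dense, and we make no claim about the cost of evaluating or integrating the equations.
\end{enumerate}
\end{remarks}

\textit{Outline of the article:} The two theorems and the corollary are proved in \S\ref{s:tree}, \S\ref{s:frontal} and \S\ref{s:cor}. Explicit equations are worked out in \S\ref{s:examples}, and \S\ref{s:concl} lists some open questions.

\section{Proof of Theorem \ref{t:tree}}\label{s:tree}

All measures in this section are nonnegative and have finite support in $[0,\infty)$. We write $m_\rho(z)=\int(z-s)^{-1}\dd\rho(s)$, and use the positions and masses of the atoms as coordinates on spaces of measures.

\begin{lemma}\label{l:transform}
For each $d\ge0$, the relation
\[
\frac1{z\,m_\rho(z)}=1-m_{\rho^*}(z)
\]
defines diffeomorphisms $\rho\mapsto\rho^*$
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
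\item from the probability measures with $d$ positive atoms and an atom at $0$ onto the measures with $d$ positive atoms and no atom at $0$;
\item from the probability measures with $d+1$ positive atoms and no atom at $0$ onto the measures with $d$ positive atoms and an atom at $0$.
\end{enumerate}
If $z_0<\dots<z_d$ are the atoms of $\rho$, then the positive atoms of $\rho^*$ are the zeros $y_i\in(z_{i-1},z_i)$ of $m_\rho$, and
\begin{equation}\label{e:masses}
\rho^*(\{y_i\})=-\frac1{y_i\,m_\rho'(y_i)},\qquad
\rho^*(\{0\})=-\frac1{m_\rho(0)}\quad\text{in case {\rm(b)}}.
\end{equation}
\end{lemma}

\begin{proof}
Between its poles $m_\rho$ has negative derivative. It therefore has one simple zero $y_i$ in each interval $(z_{i-1},z_i)$, and by its degree no others. The function $1-1/(zm_\rho)$ vanishes at infinity. Its poles are the $y_i$, together with $0$ if $z_0>0$. The residues are the positive numbers \eqref{e:masses}.

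Conversely, given $\rho^*$, the function $h=1-m_{\rho^*}$ has positive derivative between its poles and tends to $1$ at infinity. Its zeros are simple, with one between any two consecutive atoms of $\rho^*$ and one after the last. The function $1/(zh)$ has positive residues there. It has a pole at $0$ exactly when $\rho^*(\{0\})=0$, with residue $1/h(0)>0$. It behaves like $1/z$ at infinity, so it equals $m_\rho$ for a probability measure $\rho$ of the stated type. Both constructions are smooth because the zeros involved are simple.
\end{proof}

Let $\mathcal P_v$ be the manifold of probability measures that have exactly $\nu_v$ positive atoms, and have an atom at $0$ if and only if $v$ is loose. By a \emph{system of words} we mean a choice, for every $v$, of a word in which each child $c$ of $v$ occurs $\nu_c$ times.

\begin{lemma}\label{l:cells}
The set $\Omega_0$ is the complement of the zero set of a nonzero polynomial. For $H\in\Omega_0$ and every $v$, we have $\rho_v\in\mathcal P_v$, the nonzero eigenvalues of $H[T_v]$ are simple, and their squares are the positive atoms of $\rho_v$.

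Fix any signs of the $a_v$ and any system of words. The matrices in $\Omega_0$ with these signs and words form an open set, and
\begin{equation}\label{e:chart}
H\longmapsto\Bigl(\rho_1,\ \bigl(\omega_c/\omega_{\hat v}\bigr)_{v,c}\Bigr)
\end{equation}
maps it diffeomorphically onto the product of $\mathcal P_1$ and an open positive orthant. Here $v$ runs over the tight vertices and $c$ over their loose children other than $\hat v$.
\end{lemma}

\begin{proof}
Since $T$ is bipartite, $H[T_v]$ has symmetric spectrum, and the $(v,v)$ entry of $(\zeta-H[T_v])^{-1}$ is $\zeta m_{\rho_v}(\zeta^2)$. The Schur complement formula at $v$ gives $1/(zm_{\rho_v})=1-\sum_ca_c^2m_{\rho_c}$, where $c$ runs over the children of $v$. That is,
\begin{equation}\label{e:recursion}
\rho_v^*=\sum_c a_c^2\rho_c .
\end{equation}
For a leaf, $\rho_v=\delta_0\in\mathcal P_v$. Let $H\in\Omega_0$, and suppose that $\rho_c\in\mathcal P_c$ for all children of $v$. Then the right side of \eqref{e:recursion} has $\sum_c\nu_c$ positive atoms, and it has an atom at $0$ exactly when $v$ is tight. Lemma \ref{l:transform} gives $\rho_v\in\mathcal P_v$. The tight vertices cover all edges, so $H[T_v]$ has rank at most $2\nu_v$. Hence the $2\nu_v$ square roots of the positive atoms of $\rho_v$ are all its nonzero eigenvalues, and they are simple.

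For any $H\in\sym_0(T)$, the rank bound shows that
\[
\det(\zeta-H[T_v])=\zeta^{|T_v|-2\nu_v}\chi_v(\zeta^2)
\]
with $\chi_v$ monic of degree $\nu_v$. Expanding the determinant, we see that $\pm\chi_v(0)$ is the sum, over the maximum matchings of $T_v$, of the products of the squared entries. This is nonzero if no $a_u$ vanishes. Thus $\Omega_0$ is the set where the $a_u$ and the resultants of $\chi_c,\chi_{c'}$ for distinct siblings are all nonzero. In particular it is open, signs and words are locally constant on it, and \eqref{e:chart} is smooth.

It remains to invert \eqref{e:chart}, which will also show that $\Omega_0$ is not empty. We proceed from the root. Given $\rho_v\in\mathcal P_v$, form $\rho_v^*$ and distribute its positive atoms among the children according to the word at $v$. If $v$ is tight, divide the mass at $0$ among the loose children in the prescribed ratios. Each child $c$ receives a nonzero measure. By \eqref{e:recursion} its total mass must be $a_c^2$ and its normalization must be $\rho_c$, which lies in $\mathcal P_c$. Together with the signs, this determines $H$ uniquely and smoothly. Induction from the leaves shows that the measures so constructed are the spectral measures of this $H$. By the rank bound they account for all nonzero eigenvalues, so $H$ lies in $\Omega_0$ and has the prescribed words.
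\end{proof}

The next lemma describes one step of the recursion when the mass concentrates on the smallest atom.

\begin{lemma}\label{l:asymptotics}
Let $\rho(t)$ be probability measures with atoms $z_0(t)<\dots<z_d(t)$ and masses $w_0(t),\dots,w_d(t)$. Suppose that the atoms have distinct limits $\bar z_i$ and that $w_0\to1$ as $t\to\infty$. Then the positive atoms of $\rho^*(t)$ satisfy
\[
y_i\to\bar z_i,\qquad \frac{\rho^*(\{y_i\})}{w_i}\to\frac{(\bar z_i-\bar z_0)^2}{\bar z_i},\qquad 1\le i\le d .
\]
If $\bar z_0>0$, then $\rho^*(\{0\})\to\bar z_0$.
\end{lemma}

\begin{proof}
The numerator $\sum_iw_i\prod_{l\ne i}(z-z_l)$ of $m_\rho$ tends to $\prod_{l\ge1}(z-\bar z_l)$, so $y_i\to\bar z_i$. The equation $m_\rho(y_i)=0$ gives
\[
\frac{w_i}{z_i-y_i}=\sum_{l\ne i}\frac{w_l}{y_i-z_l}\longrightarrow\frac1{\bar z_i-\bar z_0}.
\]
Therefore $-w_im_\rho'(y_i)=w_i\sum_lw_l(y_i-z_l)^{-2}\to(\bar z_i-\bar z_0)^{-2}$. If $\bar z_0>0$, then also $m_\rho(0)\to-1/\bar z_0$. Now use \eqref{e:masses}.
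\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tree}]
On each open set of Lemma \ref{l:cells}, define a flow in the coordinates \eqref{e:chart} by
\begin{equation}\label{e:explicit}
\dd\rho_1(t)(s)=\frac{e^{-2ts}\,\dd\rho_1(0)(s)}{\int e^{-2ts'}\,\dd\rho_1(0)(s')},\qquad
\frac{\omega_c}{\omega_{\hat v}}(t)=e^{-\kappa t}\,\frac{\omega_c}{\omega_{\hat v}}(0).
\end{equation}
It exists for all real $t$ and preserves signs and words. It fixes the atoms of $\rho_1$, hence the spectrum and $\kappa$. Since $\mu_j$ is the $j$th moment of $\rho_1$, it satisfies \eqref{e:treeflow}.

Let $r=\dim\mathcal P_1$, which is $2\nu-1$ for a tight root and $2\nu$ for a loose one. The moments of orders $0,\dots,2\nu-1$ are local coordinates on the measures with $\nu$ atoms, because their Jacobian is a nonzero multiple of a confluent Vandermonde determinant. Apply this to $\rho_1$ for a tight root, and to $s\,\dd\rho_1(s)$ for a loose one. It follows that
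\[
\Theta=\bigl(\mu_1,\dots,\mu_r,(\omega_c/\omega_{\hat v})_{v,c}\bigr)
\]
has invertible differential on $\Omega_0$. So \eqref{e:treeflow} determines the vector field.

For a loose vertex $c\neq1$, equations \eqref{e:masses} and \eqref{e:recursion} give
\[
\omega_c=a_c^2\Bigl(1+\sum_{u\text{ child of }c}\frac{a_u^2}{\sum_{x\text{ loose child of }u}\omega_x}\Bigr)^{-1}.
\]
By induction $\omega_c$ is positive and rational on $\Omega_0$. Thus $\Theta$ is rational on $\Omega_0$. So is $\kappa$, which is a quotient of symmetric polynomials in $s_1,\dots,s_\nu$ with positive denominator. Cramer's rule now shows that $\dot H=(D\Theta)^{-1}\dot\Theta$ is rational on $\Omega_0$.

For a path the second condition in \eqref{e:treeflow} is empty. Equation \eqref{e:kvm} reads $\dot H=[H,K]$ with $K$ skew-symmetric and $K_{vw}=(H^2)_{vw}$ for $v<w$. It gives
\[
\dot\mu_j=-2\sum_{w>1}(H^{2j})_{1w}(H^2)_{1w}=2(\mu_1\mu_j-\mu_{j+1}),
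\]
so it is our vector field. This proves (i) and (ii).

For (iii) and (iv), let $\eta=\min_{1\le i\le\nu}(s_i-s_{i-1})$. Note that $0<\kappa\le\eta^2/s_\nu\le\eta$. We show by induction from the root that each $\rho_v(t)$ has the following properties as $t\to\infty$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Its positive atoms converge to the squares of the numbers that $v$ receives in (iv).
\item If two positive atoms have limits $s,s'$ and masses $w,w'$, then $e^{2(s-s')t}w/w'$ has a finite positive limit.
\item All masses except that of the smallest atom tend to $0$ exponentially.
\end{enumerate}
At the root these follow from \eqref{e:explicit}. Suppose that they hold at $v$. By Lemma \ref{l:asymptotics}, \eqref{e:recursion} and the constancy of the word at $v$, every child satisfies (P1) and (P2). For a tight child, (P3) follows from (P2).

If $v$ is loose, all its children are tight. The total mass of $\rho_v^*$ tends to $0$ exponentially, and so does $a_c^2$ for each child $c$.

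If $v$ is tight, (P2) and Lemma \ref{l:asymptotics} show that the positive atoms of $\rho_v^*$ have masses $O(e^{-2\eta t})$, while its mass at $0$ tends to $\lambda(v)^2$. By \eqref{e:explicit}, $\omega_{\hat v}\to\lambda(v)^2$, and $e^{\kappa t}\omega_c$ has a positive limit for every other loose child $c$. Since $\kappa<2\eta$, every loose child satisfies (P3). Moreover $a_{\hat v}^2\to\lambda(v)^2$, and $a_c^2\to0$ exponentially for all other children.

This completes the induction and identifies the limit. The entries outside $M$ are exponentially small. By Weyl's inequality the numbers $|a_{\hat v}(t)|$ are then exponentially close to eigenvalues of $H_0$, so they also converge exponentially.
\end{proof}

\section{Proof of Theorem \ref{t:frontal}}\label{s:frontal}

Let $\Gamma=\{I_k\}\times\orth(n-k)\subset\orth(n)$, and let $\mathfrak g$ be its Lie algebra. The graph $G$ has $\binom k2+k(n-k)$ edges, so
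\begin{equation}\label{e:dim}
\dim\Gamma+\dim\sym(G)=\dim\sym(n).
\end{equation}
A \emph{branch} is either a set $T_v$ with $v>k$, or a nonempty set $T'_v$ with $v\ge k$. Its \emph{front} is $S_v$ in the first case and the common front of the children of $v$ in the second. If $B$ is a branch with front $S$, then exactly $k|B|$ edges of $G$ meet $B$, and all of them lie in $S\cup B$.

\begin{lemma}\label{l:slice}
For $H\in\Omega$, the map $\Xi\mapsto[H,\Xi]$ induces a bijection from $\mathfrak g$ onto $\sym(n)/\sym(G)$. Consequently $(g,H)\mapsto g\tp Hg$ is a local diffeomorphism from $\Gamma\times\Omega$ to $\sym(n)$.
\end{lemma}

\begin{proof}
By \eqref{e:dim} it suffices to prove injectivity. Let $\Xi\in\mathfrak g$ and $[H,\Xi]\in\sym(G)$. Call a branch \emph{isolated} if $\Xi$ has no entries between it and its complement, and the rows of $\Xi$ indexed by its front vanish. The branch $T'_k$ is isolated.

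Suppose that $T'_v$ is isolated, and let $c\ne c'$ be children of $v$. No edge joins $T_c$ to $T_{c'}$, so the block $X$ of $\Xi$ on $T_c\times T_{c'}$ satisfies $H[T_c]X-XH[T_{c'}]=0$. The two spectra are disjoint, so $X=0$. Hence each $T_c$ is isolated.

Suppose that $T_v$ is isolated. If $w\in T'_v$, then $\{\pi(v),w\}$ is not an edge, and
\[
0=[H,\Xi]_{\pi(v),w}=\sum_{u\in T_v}H_{\pi(v),u}\,\Xi_{uw}=H_{\pi(v),v}\,\Xi_{vw}.
\]
So row $v$ of $\Xi$ vanishes, and $T'_v$ is isolated if it is nonempty. Descending the tree, we obtain $\Xi=0$.
\end{proof}

We use standard facts on the dimension of semialgebraic sets \cite{BCR}. We also use the theorem of von Neumann and Wigner \cite{NW} that, for $m\ge2$, the matrices with a multiple eigenvalue have codimension two in $\sym(m)$.

\begin{lemma}\label{l:codim}
The semialgebraic set $Z=\{g\tp Hg\mid g\in\Gamma,\ H\in\sym(G)\setminus\Omega\}$ has codimension at least two in $\sym(n)$.
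\end{lemma}

\begin{proof}
For a branch $B$ with front $S$, let $V_B\supseteq\sym(G)$ be the space obtained by allowing all entries within $B$ and all entries between $B$ and $S$. It is invariant under conjugation by the subgroup $\orth(B)\subset\Gamma$ acting on the coordinates in $B$. Since exactly $k|B|$ edges meet $B$,
\[
\dim V_B=\dim\sym(G)+\tbinom{|B|}2=\dim\sym(G)+\dim\orth(B).
\]
A matrix in $\sym(G)\setminus\Omega$ belongs to one of the following finitely many sets $W$:
\begin{itemize}[leftmargin=*]
\item the set of $H\in V_B$ with $H_{\pi(v),u}=0$ for all $u\in B$, where $B=T_v$ and $v>k$ is not a leaf;
\item the set of $H\in V_B$ for which $H[B]$ has a multiple eigenvalue, where $B=T'_v$.
\end{itemize}
In both cases $W$ is $\orth(B)$-invariant and has codimension at least two in $V_B$. By the invariance, every nonempty fibre of the map $\Gamma\times W\ni(g,H)\mapsto g\tp Hg$ has dimension at least $\dim\orth(B)$. Its image therefore has dimension at most
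\[
\dim\Gamma+\dim V_B-2-\dim\orth(B)=\dim\sym(n)-2 .\qedhere
\]
\end{proof}

Write $\qf(X)$ for the matrix obtained by applying the Gram--Schmidt process to the columns of $X$. By Symes' formula \cite{Symes,DNT},
\[
\Phi_t(A)=\qf(e^{-tA})\tp A\,\qf(e^{-tA})
\]
is a smooth flow on $\sym(n)$, the Toda flow.

\begin{lemma}\label{l:gauge}
Let $H(t)$ solve $\dot H=[H,K(t)]$ on an interval containing $0$, where $K(t)$ is continuous, skew-symmetric, and satisfies $K_{vw}=H_{vw}$ for $v\le k$ and $v<w$. Let $g\in\Gamma$ and $A=g\tp H(0)g$. Then $H(t)$ and $\Phi_t(A)$ are conjugate by an element of $\Gamma$ for each $t$.
\end{lemma}

\begin{proof}
Put $H_0=H(0)$, and let $\dot Q=QK$ with $Q(0)=I$. Then $Q$ is orthogonal and $H=Q\tp H_0Q$. The columns of $Q$ satisfy
\[
\dot q_v+H_0q_v=\sum_w(K_{wv}+H_{wv})q_w\in\operatorname{span}\{q_1,\dots,q_v\},\qquad v\le k.
\]
Let $E$ consist of the first $k$ columns of $I$. It follows that $QE=e^{-tH_0}ER(t)$, where $R(t)$ is upper triangular with positive diagonal. Hence $QE=\qf(e^{-tH_0}E)$. Since $gE=E$, we also have $\qf(e^{-tA})E=g\tp QE$. So $Q\tp g\,\qf(e^{-tA})$ lies in $\Gamma$, and it conjugates $H(t)$ to $\Phi_t(A)$.
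\end{proof}

Convergence of $\Phi_t(A)$ does not by itself imply convergence of $H(t)$, because the conjugating matrix is determined by entries that tend to zero. We have to keep track of their relative sizes.

Fix a sequence $\eps_j\to0$ in $(0,1)$. Let $D_j$ be positive diagonal matrices in which each diagonal entry is at most $\eps_j$ times the preceding one. We call a sequence of symmetric matrices $A_j$ \emph{graded with symbol $L$} if $D_j^{-1}A_jD_j\to L$ for such a sequence $D_j$. In that case the off-diagonal entries of $A_j$ are $O(\eps_j)$, the matrix $L$ is lower triangular, and $A_j$ tends to the diagonal part of $L$. Principal submatrices of a graded sequence are graded, with the corresponding submatrix of $L$ as symbol. Below, \emph{unipotent} means lower triangular with unit diagonal. The following argument is Wilkinson's \cite{Wilkinson}.

\begin{lemma}\label{l:wilkinson}
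Let $A_j$ be graded with symbol $L$ with respect to $D_j$. Let $X_j\to NU$, where $N$ is unipotent and $U$ is invertible and upper triangular. For large $j$ there are orthogonal matrices $C_j$, equal to $\qf(D_jX_j)$ up to the signs of the columns, such that $C_j\tp A_jC_j$ is graded with symbol $N^{-1}LN$.
\end{lemma}

\begin{proof}
For large $j$ we have factorizations $X_j=N_jU_j$ of the same kind, with $N_j\to N$. Then $D_jN_jD_j^{-1}\to I$. Write $D_jN_jD_j^{-1}=C_jR_j$ with $C_j$ orthogonal and $R_j$ upper triangular with positive diagonal, so that $R_j\to I$. Since $D_jX_j=C_j(R_jD_jU_j)$, the matrix $C_j$ equals $\qf(D_jX_j)$ up to signs. Conjugation by $D_j$ in the form $D_j^{-1}(\cdot)D_j$ shrinks the entries above the diagonal, so
\[
D_j^{-1}C_jD_j=N_j\,(D_j^{-1}R_j^{-1}D_j)\to N .
\]
As $C_j\tp=C_j^{-1}$, we obtain $D_j^{-1}C_j\tp A_jC_jD_j\to N^{-1}LN$.
\end{proof}

For a branch $B$ with front $S$, identify $S\cup B$ with $\{1,\dots,m\}$, $m=k+|B|$, in increasing order. Then $S$ occupies the first $k$ places. Let $\Gamma_B=\{\pm1\}^k\times\orth(|B|)\subset\orth(m)$.

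\begin{lemma}\label{l:heap}
For each branch $B$ there is a nonzero polynomial $P_B$ on the lower triangular $m\times m$ matrices with the following property. Let $H_j\in\sym(G)$ and $g_j\in\Gamma_B$. Suppose that $A_j=g_j\tp H_j[S\cup B]g_j$ is graded with symbol $L$, that $L_{11}<\dots<L_{mm}$, and that $P_B(L)\ne0$. Then, along a subsequence, the off-diagonal entries of $H_j[B]$ are $O(\eps_j)$, and its diagonal tends to an arrangement of $L_{k+1,k+1},\dots,L_{mm}$ that increases from ancestors to descendants.
\end{lemma}

\begin{proof}
We argue from the leaves towards the root. If $B$ is a single leaf, take $P_B=1$. In the other cases put $L_j=D_j^{-1}A_jD_j$, so that $L_j\to L$.

\smallskip
\noindent\fbox{$B=T_v$, assuming the lemma for $T'_v$}
\smallskip

The vertex $v$ is in place $k+1$. Let $p\le k$ be the place of $\pi(v)$. We shall include the factor $L_{k+1,p}$ in $P_B$, so assume that it is nonzero. Let $N(L)$ be the identity matrix with column $k+1$ replaced by
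\[
(0,\dots,0,L_{k+1,p},\dots,L_{m,p})\tp/L_{k+1,p}.
\]
Let $\phi(L)$ be $N(L)^{-1}LN(L)$ with row and column $p$ deleted. The map $\phi$ is rational, with a power of $L_{k+1,p}$ as denominator. It is onto the lower triangular matrices of size $m-1$: given such a matrix, insert a row and a column in place $p$ whose only nonzero entry is $L_{k+1,p}=1$, so that $N(L)=I$. Hence $P_{T'_v}\circ\phi$ is not identically zero. Let $P_B$ be its numerator times $L_{k+1,p}$.

Apply Lemma \ref{l:wilkinson} with $X_j=N(L_j)$. Then $C_j\in\Gamma_B$. Column $k+1$ of $D_jX_j$, and hence of $C_j$, is proportional to the part of column $p$ of $A_j$ that lies in the last $|B|$ rows. That part is nonzero for large $j$. The corresponding part of $H_j[S\cup B]$ is a multiple of $e_{k+1}$, because $v$ is the only neighbour of $\pi(v)$ in $B$. Therefore $g_jC_je_{k+1}=\pm e_{k+1}$, that is,
\[
g_jC_j\in\{\pm1\}^{k+1}\times\orth(|B|-1).
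\]
The conjugate $C_j\tp A_jC_j$ of $H_j[S\cup B]$ by this matrix is graded with symbol $N(L)^{-1}LN(L)$. So $(H_j)_{vv}\to L_{k+1,k+1}$, and the other entries in row $v$ of $H_j[B]$ are $O(\eps_j)$. After deleting row and column $p$, we are in the situation of the lemma for $T'_v$ with symbol $\phi(L)$. This gives the remaining assertions.

\smallskip
\noindent\fbox{$B=T'_v$, assuming the lemma for $T_c$ for all children $c$ of $v$}
\smallskip

If $L$ has distinct diagonal entries, there is a unique unipotent $N_1$ such that $N_1^{-1}L[B]N_1$ is diagonal. It is rational in $L$, and its denominators are products of differences of diagonal entries. Put $N(L)=I_k\oplus N_1$. For $J\subset\{k+1,\dots,m\}$, let $\phi_J(L)$ be the principal submatrix of $N(L)^{-1}LN(L)$ on $\{1,\dots,k\}\cup J$.

For each child $c$, choose a lower triangular matrix $L'$ with distinct diagonal entries and $P_{T_c}(L')\ne0$. Write $L'=N_c^{-1}L''N_c$, where $N_c$ is the direct sum of $I_k$ and a unipotent matrix, and the lower right block of $L''$ of size $|T_c|$ is diagonal. For every $J$ with $|J|=|T_c|$, the matrix $L''$ is a value of $\phi_J$, as one sees by padding it with zeros and further distinct diagonal entries. Hence the rational function
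\[
L\longmapsto P_{T_c}\bigl(N_c^{-1}\phi_J(L)N_c\bigr)
\]
is not identically zero. Let $P_B$ be the product of the numerators of these functions over all $c$ and all $J$ with $|J|=|T_c|$.

Since $L[B]$ has simple spectrum, the matrices $L_j[B]$ have eigenvector matrices $Y_j\to N_1$. The columns of $D_j[B]Y_j$ are eigenvectors of the symmetric matrix $A_j[B]$ for distinct eigenvalues, so they are orthogonal. Apply Lemma \ref{l:wilkinson} with $X_j=I_k\oplus Y_j$. Then $C_j\in\Gamma_B$, and the last $|B|$ columns of $g_jC_j$ form an orthonormal eigenbasis of $H_j[B]=\bigoplus_cH_j[T_c]$. This matrix has simple spectrum for large $j$, so each of these columns is supported in a single $T_c$. Pass to a subsequence on which the set $J_c$ of columns supported in $T_c$ does not depend on $j$.

The principal submatrix of $C_j\tp A_jC_j$ on $\{1,\dots,k\}\cup J_c$ is then conjugate to $H_j[S\cup T_c]$ by an element of $\Gamma_{T_c}$, and it is graded with symbol $\phi_{J_c}(L)$. A second application of Lemma \ref{l:wilkinson}, with the constant sequence $X_j=N_c$, changes the symbol to $N_c^{-1}\phi_{J_c}(L)N_c$ by a further conjugation in $\Gamma_{T_c}$. The lemma for $T_c$ now applies. Using it for each child in turn completes the induction.
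\end{proof}

\begin{proof}[Proof of Theorem \ref{t:frontal}]
Let $K^0(H)$ be the skew-symmetric matrix with $K^0_{vw}=H_{vw}$ for $v\le k$, $v<w$, and $K^0_{vw}=0$ for $v,w>k$. By Lemma \ref{l:slice} there is exactly one $\Xi\in\mathfrak g$ with $[H,K^0+\Xi]\in\sym(G)$, and by Cramer's rule it is rational on $\Omega$. Put $K=K^0+\Xi$. Solutions of \eqref{e:lax} are isospectral by Lemma \ref{l:gauge}. This proves (i).

Call $A\in\sym(n)$ \emph{good} if the following two conditions hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\Phi_t(A)\notin Z$ for all $t$.
\item $A=Q\tp\Lambda Q$, where $\Lambda$ is diagonal with strictly increasing entries, the orthogonal matrix $Q$ factors as $NU$ with $N$ unipotent and $U$ upper triangular, and $P_{T'_k}(N^{-1}\Lambda N)\ne0$.
\end{enumerate}
Almost every $A$ is good. Indeed, by Lemma \ref{l:codim} the set $Z$ is a finite union of manifolds of codimension at least two. So the image of $\R\times Z$ under $(t,A)\mapsto\Phi_{-t}(A)$ is null, which settles (G1). For (G2), almost every $A$ has simple spectrum and an eigenvector matrix $Q$ with nonzero leading minors. Such a $Q$ factors as $NU$, and it equals $\qf(N)$ up to the signs of its columns. The function $(\Lambda,N)\mapsto P_{T'_k}(N^{-1}\Lambda N)$ is a nonzero polynomial, because every lower triangular matrix with distinct diagonal entries has the form $N^{-1}\Lambda N$. Its zero set is null. For each choice of signs, $(\Lambda,N)\mapsto Q\tp\Lambda Q$ is a smooth map between spaces of equal dimension, so the image of that zero set is null too.

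By Lemma \ref{l:slice} and Fubini's theorem, for almost every $H_0\in\Omega$ there is $g\in\Gamma$ such that $A=g\tp H_0g$ is good. Fix such $H_0$ and $g$.

Let $[0,t^*)$ be the maximal forward interval of existence in $\Omega$. The solution is bounded. If $t^*$ were finite, $H(t)$ would accumulate at a point of $\sym(G)\setminus\Omega$ as $t\to t^*$. Lemma \ref{l:gauge} and the compactness of $\Gamma$ would then give $\Phi_{t^*}(A)\in Z$, contrary to (G1). This proves (ii).

Let $t_j\to\infty$, $D_j=e^{-t_j\Lambda}$ and $\eps_j=e^{-\gamma t_j}$. We have
\[
\Phi_{t_j}(A)=\qf(D_jQ)\tp\Lambda\,\qf(D_jQ).
\]
Apply Lemma \ref{l:wilkinson} with $A_j=\Lambda$ and $X_j=Q$, and then Lemma \ref{l:gauge}. It follows that the matrices $H(t_j)$ are conjugate, by elements of $\Gamma_{T'_k}$, to a graded sequence with symbol $N^{-1}\Lambda N$. Hence the first $k$ diagonal entries of $H(t_j)$ tend to the $k$ smallest eigenvalues in increasing order, and the other entries in the first $k$ rows are $O(\eps_j)$. By (G2), Lemma \ref{l:heap} applies to the remaining block.

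Thus every sequence $t_j\to\infty$ has a subsequence along which the off-diagonal part of $H(t_j)$ is $O(e^{-\gamma t_j})$ and the diagonal tends to an arrangement of the eigenvalues that increases from ancestors to descendants. Since the sequence was arbitrary, the off-diagonal part of $H(t)$ is $O(e^{-\gamma t})$. The $\omega$-limit set is finite and connected, so it is a single diagonal matrix $H_\infty$. Weyl's inequality gives the same rate for the diagonal entries. This proves (iii).

Words are locally constant on $\Omega$, hence constant along the solution. The matrix $H_\infty$ has distinct diagonal entries, so it has the same words as $H_0$. We have also shown that $(H_\infty)_{vv}$ is the smallest diagonal entry on $T_v$. These two facts are the rule in (iv).
\end{proof}

\section{Proof of Corollary \ref{c:treewidth}}\label{s:cor}

\begin{lemma}\label{l:embed}
After renumbering its vertices, a graph $F$ of treewidth $w\ge1$ is a spanning subgraph of a frontal graph of width at most $w+1$.
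\end{lemma}

\begin{proof}
If $n=w+1$, take the complete graph, which is frontal of width $w$. Otherwise let $k=w+1<n$. A graph of treewidth $w$ is a spanning subgraph of a $w$-tree \cite{Bodlaender}. So, after adding edges and renumbering, we may assume that $\{1,\dots,k\}$ is a clique and that the earlier neighbours of each $v>k$ form a clique $E_v$ of size $w$.

Make $1,\dots,k$ a chain, and let the parent of $v>k$ be $u=\max(E_v\cup\{k\})$. If $u=k$, put $S_v=\{1,\dots,k\}$. If $u>k$, put $S_v=E_u\cup\{u\}$. In the second case the other elements of $E_v$ are earlier neighbours of $u$. So in both cases $E_v\subset S_v$ and $|S_v|=k$. Let $\pi(v)$ be the one element of $S_v\setminus E_v$. The children of $v$ have the front $E_v\cup\{v\}=(S_v\setminus\{\pi(v)\})\cup\{v\}$, as required. The resulting frontal graph contains $F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:treewidth}]
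Let $G=F$ if $F$ is frontal, and otherwise let $G$ be given by Lemma \ref{l:embed}. In both cases $G$ has fewer than $(w+1)n$ edges.

Let $\Delta$ be a denominator of $K$ without zeros on $\Omega$. Then $X(H)=\Delta(H)^2[H,K(H)]$ is a polynomial vector field on $\sym(G)$. It is isospectral, so its solutions are bounded and exist for all time. Along a global solution of \eqref{e:lax}, the function $\Delta^{-2}$ is continuous and bounded below by a positive constant. Hence $t\mapsto\int_0^t\Delta^{-2}$ maps $[0,\infty)$ onto itself, and the solution of $X$ has the same forward orbit and the same limit. So $X$ diagonalizes all matrices outside a null set $\mathcal N\subset\sym(G)$. This proves (a) when $G=F$. The same change of time applies to the flow of Theorem \ref{t:tree}.

When $G\ne F$, the subspace $\sym(F)$ may lie in $\mathcal N$, and we move it off by an isospectral diffeomorphism. Let $J(H)$ be the Jacobian matrix of the map $H\mapsto(\tr H,\dots,\tr H^n)$ on $\sym(G)$. For a parameter $p\in\sym(G)$, regarded as a coordinate vector, put
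\[
Y_p(H)=\|H-\diag H\|^2\,\bigl(\det(JJ\tp)\,I-J\tp\adj(JJ\tp)\,J\bigr)\,p ,
\]
with the Frobenius norm. This is a polynomial vector field with $JY_p=0$. It is therefore isospectral and complete, and it vanishes on the diagonal matrices. Let $\psi_p$ be its time-one map.

The map $(p,H)\mapsto\psi_p(H)$ from $\sym(G)\times\sym(F)$ to $\sym(G)$ is real analytic. Let $H\in\sym(F)$ be non-diagonal but close to a diagonal matrix with distinct entries. By the Vandermonde determinant, $J(H)$ is surjective already on the diagonal directions. The vectors $Y_p(H)$ span $\ker J(H)$, so our map is a submersion at $(0,H)$. By analyticity it is a submersion almost everywhere, and the preimage of $\mathcal N$ is null. By Fubini's theorem there is a $p$ such that $\psi_p(H)\notin\mathcal N$ for almost every $H\in\sym(F)$. Since $\psi_p$ preserves spectra and fixes the diagonal matrices, the pull-back of $X$ by $\psi_p$ satisfies (a).

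For (b), let $H\in\sym(G)$ be arbitrary, and choose $H_j\to H$ with $H_j\notin\mathcal N$. The closures of their forward orbits under $X$ are compact, connected and uniformly bounded. A subsequence converges in the Hausdorff metric to a compact connected set. This set contains $H$ and a diagonal matrix, and all its elements have the characteristic polynomial of $H$. Connected components of real algebraic sets are path connected \cite{BCR}, so $H$ is joined to a diagonal matrix by an isospectral path in $\sym(G)$. A plane rotation exchanges the diagonal entries at the ends of an edge without leaving $\sym(G)$. As $G$ is connected, these exchanges generate all permutations, and (b) follows. The same limiting argument, applied to Theorem \ref{t:tree}, gives the last assertion of the corollary.
\end{proof}

\section{Examples}\label{s:examples}

\begin{example}
Let $T$ consist of $\ell$ paths of length two joined at the root, with inner entries $a_i$ and outer entries $b_i$. The root is loose, and $M$ consists of the outer edges. For
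\[
\Sigma(z)=m_{\rho_1^*}(z)=\sum_i\frac{a_i^2}{z-b_i^2},
\]
equation \eqref{e:explicit} gives $\dot\Sigma=-2(1-\Sigma)(z\Sigma-\mu_1)$. Comparing poles, we find that the flow of Theorem \ref{t:tree} is
\[
\dot b_i=a_i^2b_i,\qquad
\dot a_i=a_i\Bigl(-b_i^2+\sum_{j\ne i}\frac{b_i^2+b_j^2}{b_i^2-b_j^2}\,a_j^2\Bigr).
\]
For instance, let $b(0)=(3,-5,1)$ and $(a_1^2,a_2^2,a_3^2)(0)=\frac1{128}(945,693,1050)$. The eigenvalues are $0,\pm2,\pm4,\pm6$, and $a(t)\to0$, $b(t)\to(4,-6,2)$.

For $\ell\ge3$ no cubic system of the same form as \eqref{e:kvm} can do this. Suppose that $\dot x_e=x_e\sum_f\alpha_{ef}x_f^2$, with one variable for each edge, is isospectral. Conservation of $\sum x_e^2$ makes $\alpha$ skew-symmetric. Restriction to two disjoint edges $e,f$ gives $\alpha_{ef}=0$. On three consecutive edges $e,f,g$ the product $x_ex_g$ is conserved, so $\alpha_{ef}=\alpha_{fg}$. If $\beta_i$ is the coefficient of the outer and inner edges of leg $i$, it follows that $\beta_i=-\beta_j$ for all $i\ne j$. With three legs this forces $\alpha=0$.
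\end{example}

\begin{example}
Let $G$ be a star rooted at its centre, so that $\sym(G)$ consists of arrow matrices. Write $h=H_{11}$, $a_i=H_{1i}$ and $y_i=H_{ii}$ for $i\ge2$. Then $K_{1i}=a_i$ and $K_{ij}=2a_ia_j/(y_j-y_i)$, and \eqref{e:lax} becomes
\[
\dot h=-2\sum_ia_i^2,\qquad \dot y_i=2a_i^2,\qquad
\dot a_i=a_i\Bigl(h-y_i+\sum_{j\ne i}\frac{2a_j^2}{y_i-y_j}\Bigr).
\]
For almost every initial condition, $h$ tends to the smallest eigenvalue, and the $y_i$ tend to the others while keeping their order.
\end{example}

\begin{example}
Let $F$ be a connected graph of diameter $d$, and consider a staircase pattern that contains it. The first and last vertices are joined by a path with at most $d$ edges, and each of these edges spans a clique. So the vertices split into at most $d$ cliques, and the pattern has at least $n(n/d-1)/2$ edges. This is about $n^2/4$ for a star and of order $n^2/\log n$ for a complete binary tree. For both, Theorem \ref{t:frontal} uses $n-1$ edges. For an outerplanar graph, Corollary \ref{c:treewidth} uses fewer than $3n$.
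\end{example}

\section{Conclusions and Future Direction}\label{s:concl}

Off an algebraic hypersurface, the sorting theorem for zero-diagonal Jacobi matrices extends to all trees, with a maximum matching in place of the consecutive blocks and a heap in place of the sorted list. With an arbitrary diagonal, almost every symmetric matrix on a graph of treewidth $w$ can be diagonalized by an isospectral flow in a pattern with fewer than $(w+1)n$ edges.

Three questions remain open here. The first is whether the extra edge per vertex in Lemma \ref{l:embed} is needed, that is, whether every $w$-tree or even every chordal graph carries such a flow without fill-in. The second is the zero-diagonal version of Corollary \ref{c:treewidth} for bipartite graphs of treewidth greater than one. The third is whether these flows have discretizations that are stable and cheap enough to compete with the QR algorithm.

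\end{document}
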